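\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ct}{^{\rm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normf}[1]{\left\|#1\right\|_{\rm F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Randomized Tensor Singular Value Decomposition\\
with Near-Optimal Allocation of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron applies $k+p$ test
vectors to every Fourier slice of a tensor. Its error bound is $1+k/(p-1)$
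times the best squared error at tubal rank $k$, and subspace iteration shrinks
the second term. We show that the same number of test vectors, distributed
adaptively over the slices, gives much stronger guarantees. One rule achieves
the factor $1+k/(p-2)$ against the best approximation whose slice ranks have
\emph{average} $k$. This benchmark can be smaller by an arbitrary factor, and
the constant is optimal up to one test vector per slice. A second rule is, on
every tensor and for any numbers of subspace iterations, as accurate as the best
allocation chosen with knowledge of all singular values, after giving up a
fraction $O((k+p)^{-1/6})$ of the budget. The original bound therefore holds
with the best slice-dependent ranks and oversampling parameters, none of which
need to be known.
\end{abstract}

\section{Introduction}

Image collections, videos and discretized operators are often too large to store
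or factor exactly, and randomized low-rank approximation is a standard way to
compress them~\cite{hmt}. For data with three indices, the t-product of Kilmer
and Martin~\cite{km} reduces the task to a family of matrix problems, one for
each frontal slice in the Fourier domain.

Zhang, Saibaba, Kilmer and Aeron~\cite{zska} combined these ideas in the
randomized t-SVD (rt-SVD). It applies $k+p$ Gaussian test vectors and $q_i$
subspace iterations to the $i$th Fourier slice of
$\mc{A}\in\mathbb{R}^{n_1\times n_2\times n_3}$. In squared form, their main
estimate~\cite[Theorem 5]{zska} is
\begin{equation}\label{e_source}
\E\normf{\mc{A}-\mc{Q}*\mc{Q}^{\rm T}*\mc{A}}^2\le
\frac1{n_3}\sum_{i=1}^{n_3}\Big(1+\frac{k}{p-1}(\tau_k^{(i)})^{4q_i}\Big)
\sum_{j>k}(\hat\sigma_j^{(i)})^2 ,
\end{equation}
where the $\hat\sigma^{(i)}_j$ are the singular values of slice $i$ and
$\tau_k^{(i)}=\hat\sigma^{(i)}_{k+1}/\hat\sigma^{(i)}_k$.

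The matrix theory behind~\eqref{e_source} is now well developed. Bounds for
subspace iteration and for subspace angles appear in~\cite{gu,saibaba,tw,wt},
and spectrum-dependent formulas for the error in~\cite{dllm,agh}. Epperly and
Webber~\cite{ew} found the exact worst-case constant for $q=0$. They also showed
that no test matrix drawn independently of the input does better than a Gaussian
one. For tensors there are versions of the rt-SVD with an arbitrary number of
passes~\cite{apc}, with block Krylov spaces~\cite{naa}, and with a tubal rank
that grows until a tolerance is met~\cite{ahmadi}.

These tensor methods use a common rank for all slices. That is wasteful when the
slices differ, as low and high frequencies usually do. The deterministic
t-SVD~II~\cite{hao,khan} lets the rank depend on the slice, and a randomized
t-SVD~II was proposed as future work in~\cite{zska}. The obstacle is that the
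right ranks depend on the singular values one is trying to compute. One could
apply a matrix algorithm to the block diagonal matrix of all slices, but then
every test vector touches every slice and the cost grows by a factor of order
$n_3$.

\paragraph{Contributions}
We keep the total number of test vectors and the work per vector of the rt-SVD.
We change the choice of the slice that receives each vector.
\begin{enumerate}
\item Theorem~\ref{t_main} replaces the tubal-rank benchmark
in~\eqref{e_source} by the t-SVD~II benchmark. Its constants are explicit, and
it covers the truncated output as well as the projection.
\item Theorem~\ref{t_oracle} shows that the best allocation for the given tensor
can be matched at asymptotically no extra cost. Consequently~\eqref{e_source}
holds with arbitrary unknown $k_i,p_i$ in place of $k,p$
(Corollary~\ref{c_slices}).
\item Theorem~\ref{t_lower} shows that, for $q=0$, the constant in
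Theorem~\ref{t_main} is optimal up to one vector per slice, and that adaptivity
is necessary.
\end{enumerate}
We know of no earlier guarantee of either of the first two kinds. Our test
vectors are complex and independent between slices, whereas~\cite{zska} uses one
real test matrix for all slices. Adaptivity also means that a slice is visited
more often, with fewer vectors per visit.

Section~\ref{s_prelim} fixes notation. Section~\ref{s_main} gives the algorithms
and their error bounds. Section~\ref{s_sharp} contains an example and the lower
bound, and Section~\ref{s_concl} lists open questions. The proofs are in
Appendices~\ref{a_matrix} and~\ref{a_tensor}.

\section{Preliminaries}\label{s_prelim}

Matrices are written in boldface and tensors in script. A Gaussian vector has
independent standard complex normal entries. For a random variable $X$ we write
$\|X\|_r=(\E|X|^r)^{1/r}$. The letter $C$ denotes absolute constants. Arithmetic
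is exact.

\subsection{The r-SVD}

Let $\mat A$ be a complex matrix, let $q\ge0$, and let $\mat W_\ell$ consist of
the first $\ell$ members of a sequence of independent Gaussian test vectors.
Randomized subspace iteration~\cite{hmt} forms
\begin{equation}\label{e_sample}
\mat Y_\ell=(\mat A\mat A\ct)^q\mat A\mat W_\ell,
\end{equation}
an orthonormal basis $\mat Q_\ell$ of its range, and the product
$\mat Q_\ell\ct\mat A$. Each test vector costs $2q+2$ products with $\mat A$ or
$\mat A\ct$. The squared error is
\[
e(\ell)=\normf{\mat A-\mat Q_\ell\mat Q_\ell\ct\mat A}^2
=\normf{\mat A}^2-\normf{\mat Q_\ell\ct\mat A}^2 .
\]
The second expression makes the differences $e(\ell)-e(\ell')$ available without
further products, as is used in fixed-precision methods~\cite{ygl}.

\subsection{Tensors}

Let $\hat{\mc A}^{(i)}$ be the frontal slices of $\mc A$ after a discrete
Fourier transform along the third index. The t-product $*$ multiplies
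corresponding Fourier slices, and the tensor transpose takes their conjugate
transposes~\cite{km}. Since $\mc A$ is real, the first
\[
N=\lfloor n_3/2\rfloor+1
\]
slices determine the others by conjugation. We process and count only these,
both for the rt-SVD and for our methods. Slice $1$, and slice $N$ if $n_3$ is
even, are real matrices; we call these the \emph{real slices} and the others the
\emph{complex slices}. Put $c_i=1$ for a real slice and $c_i=2$ for a complex
one, and define
\[
\mat A_i=\sqrt{c_i/n_3}\;\hat{\mc A}^{(i)},\qquad\text{so that}\qquad
\normf{\mc A}^2=\sum_{i=1}^N\normf{\mat A_i}^2 .
\]
The singular values of $\mat A_i$ are $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$.
Every slice has its own independent sequence of test vectors, which defines
$\mat Y_{i,\ell}$ and $e_i(\ell)$.

\begin{definition}[Range tensor]
Suppose slice $i$ has received $m_i$ test vectors. For a complex slice take an
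orthonormal basis of the range of $\mat Y_{i,m_i}$. For a real slice take a real
orthonormal basis of the range of
$[\operatorname{Re}\mat Y_{i,m_i},\operatorname{Im}\mat Y_{i,m_i}]$. The range
tensor $\mc Q$ is the real tensor whose first $N$ Fourier slices are these
bases, padded with zero columns.
\end{definition}

The treatment of the real slices needs no further products and only enlarges the
ranges. Hence
$\normf{\mc A-\mc Q*\mc Q^{\rm T}*\mc A}^2\le\sum_ie_i(m_i)$.

\subsection{t-SVD and t-SVD II}

The tubal rank of $\mc A$ is $\max_i\operatorname{rank}\mat A_i$. The truncated
t-SVD $\mc A_k$ keeps $k$ singular triplets in every slice and is the best
approximation of tubal rank $k$~\cite{km}.

\begin{definition}[Total rank]
The total rank of $\mc A$ is $\sum_{i=1}^N\operatorname{rank}\mat A_i$. The
pooled singular values $\sigma_1\ge\sigma_2\ge\cdots$ are all the $\sigma_{i,j}$
in decreasing order. The tensor $[\mc A]_K$ keeps the singular triplets of the
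$K$ largest pooled values, and
\[
\OPT_K=\normf{\mc A-[\mc A]_K}^2=\sum_{a>K}\sigma_a^2 .
\]
\end{definition}

Up to the weights $c_i$, this is the truncation of the t-SVD~II~\cite{hao,khan}.
The Eckart--Young theorem for $\operatorname{diag}(\mat A_1,\dots,\mat A_N)$
shows that it is the best approximation of total rank at most $K$. In
particular,
\begin{equation}\label{e_bench}
\OPT_{Nk}\le\normf{\mc A-\mc A_k}^2 .
\end{equation}

\section{Adaptive Randomized Tensor SVD}\label{s_main}

We are given a budget of $L$ test vectors. The rt-SVD corresponds to
$L=N(k+p)$.

The first algorithm compares the slices through a score. If $\mat M$ is a
positive definite matrix of order $\ell$, let
\begin{equation}\label{e_score}
\eta(\mat M)=\int_0^\infty\frac{dt}{\det(\mat I+t\mat M^{-1})},
\end{equation}
which is $+\infty$ for $\ell=1$. If $\mat M$ is singular, let $\eta(\mat M)=0$.
The score of slice $i$ after $\ell$ test vectors is
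$\eta_{i,\ell}=\eta(\mat Y_{i,\ell}\ct\mat Y_{i,\ell})$. Up to a factor
$\ell-1$, it is the leave-one-out error estimate of Epperly and Tropp~\cite{et},
applied to $\mat Y_{i,\ell}$ and averaged over unitary rotations of the columns.

\begin{algorithm}[H]
\caption{rt-SVD with allocation by score}\label{alg_score}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\mc A$, budget $L\ge N$, iteration count $q$, target total rank $K$}
\Output{range tensor $\mc Q$ and approximation $\mc B_K$}
Give one test vector to every slice\;
\While{fewer than $L$ test vectors have been used}{
Give a test vector to the slice of largest current score (lowest index in a tie)\;}
Form $\mc Q$ and $\mc B_K=[\mc Q*\mc Q^{\rm T}*\mc A]_K$.
\end{algorithm}

The allocation does not depend on $K$, so one run serves all target ranks.

\begin{theorem}\label{t_main}
Let $K\ge1$ be at most the total rank of $\mc A$, and suppose that
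$P=L-K-2(N-1)\ge1$. Put $\tau_K=\sigma_{K+1}/\sigma_K$. Then
Algorithm~\ref{alg_score} satisfies
\begin{align*}
\E\normf{\mc A-\mc Q*\mc Q^{\rm T}*\mc A}^2\le\E\normf{\mc A-\mc B_K}^2
&\le\OPT_K+\frac1P\Big(\sum_{a\le K}\sigma_a^{-4q}\Big)
\Big(\sum_{a>K}\sigma_a^{4q+2}\Big)\\
&\le\Big(1+\frac KP\,\tau_K^{4q}\Big)\OPT_K .
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{a_tensor}.\end{proof}

With the budget $L=N(k+p)$ of the rt-SVD, $p\ge3$ and $K=Nk$, this gives
\begin{equation}\label{e_same}
\E\normf{\mc A-\mc B_{Nk}}^2\le\Big(1+\frac k{p-2}\,\tau_{Nk}^{4q}\Big)\OPT_{Nk}.
\end{equation}
For $q=0$, one more vector per slice thus gives the factor
of~\eqref{e_source} with the smaller benchmark in~\eqref{e_bench}.

For $q\ge1$ the pooled gap in~\eqref{e_same} is not comparable with the slice
gaps in~\eqref{e_source}. Our second algorithm retains the slice gaps and allows
a separate iteration count $q_i$ for each slice. It is a noisy form of marginal
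allocation~\cite{fox}: it extends the slice whose error is falling fastest. Put
\begin{equation}\label{e_grid}
\eps=(N/L)^{1/6},\qquad \ell_0=\lceil\eps^{-5}\rceil,\qquad
\ell_t=\lceil(1+\eps)\ell_{t-1}\rceil .
\end{equation}
For $t\ge1$, define the \emph{rate} and the \emph{priority} of slice $i$ at
stage $t$ by
\[
r_{i,t}=\frac{e_i(\ell_{t-1})-e_i(\ell_t)}{\ell_t-\ell_{t-1}},\qquad
\tilde r_{i,t}=\min_{1\le s\le t}r_{i,s}.
\]

\begin{algorithm}[H]
\caption{rt-SVD with allocation by rate}\label{alg_rate}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\mc A$, budget $L$, iteration counts $q_1,\dots,q_N$}
\Output{range tensor $\mc Q$}
Give $\ell_1$ test vectors to every slice and set $T_i=1$\;
\While{$\sum_i\ell_{T_i}<(1-2\eps)L$}{
Choose $i$ with the largest priority $\tilde r_{i,T_i}$\;
Increase $T_i$ by one and bring slice $i$ up to $\ell_{T_i}$ test vectors\;}
Form $\mc Q$.
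\end{algorithm}

Each slice is extended at most $O(\eps^{-1}\log L)$ times.

\begin{theorem}\label{t_oracle}
There is an absolute constant $C_0$ with the following property. If
$C_0\eps<1$, then Algorithm~\ref{alg_rate} uses at most $L$ test vectors. For
every tensor $\mc A$ and all iteration counts,
\[
\E\normf{\mc A-\mc Q*\mc Q^{\rm T}*\mc A}^2\le
\min\Big\{\sum_{i=1}^N\E\,e_i(m_i):\ m_i\in\mathbb Z_{\ge0},\
\sum_{i=1}^Nm_i\le(1-C_0\eps)L\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a_tensor}.\end{proof}

The right side is the true expected error of the best allocation, with no
multiplicative or additive loss. So every bound on $\E\,e(\ell)$ for matrices,
such as that of~\cite{ew}, can be applied to each slice and then optimized over
the allocation. For~\eqref{e_source} the result is as follows.

\begin{corollary}\label{c_slices}
In the setting of Theorem~\ref{t_oracle}, let
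$0\le k_i\le\operatorname{rank}\mat A_i$ and $p_i\ge1$ be any integers with
$\sum_i(k_i+p_i)\le(1-C_0\eps)L$. Then
\[
\E\normf{\mc A-\mc Q*\mc Q^{\rm T}*\mc A}^2\le\sum_{i=1}^N
\bigg(1+\frac{k_i}{p_i}\Big(\frac{\sigma_{i,k_i+1}}{\sigma_{i,k_i}}\Big)^{4q_i}\bigg)
\sum_{j>k_i}\sigma_{i,j}^2 ,
\]
where the factor in large parentheses is $1$ if $k_i=0$.
\end{corollary}
\begin{proof}See Appendix~\ref{a_tensor}.\end{proof}

The change from $p-1$ to $p_i$ is the known benefit of complex test
vectors~\cite{ew}. The new feature is that the bound holds for all admissible
$k_i,p_i$ at once, although the algorithm is given none of them.

\section{Example and Lower Bound}\label{s_sharp}

\subsection{Size of the improvement}

Suppose that one complex slice has rank $Nk>k+p$ and the other slices vanish.
Then~\eqref{e_same} gives exact recovery, while every approximation of tubal
rank $k+p$ has positive error.

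There is also a large gain for smoothly decaying spectra. Let $p=k+2$ and
$\sigma_{i,j}^2=i^{-4}j^{-2}$ for $j\le n$, where $n\ge2(k+p)$. The first slice
alone forces every approximation of tubal rank $k+p$ to have squared error at
least $1/(8k+8)$. On the other hand, at most
$\sum_ii^{-2}x^{-1/2}\le2x^{-1/2}$ of the numbers $\sigma_{i,j}^2$ are at least
$x$. Hence $\sigma_a^2\le4/a^2$ and $\OPT_K\le4/K$. By~\eqref{e_same},
Algorithm~\ref{alg_score} has expected squared error at most $8/(Nk)$. This is
smaller by a factor of order $n_3$ than the error of any method of that tubal
rank.

\subsection{Optimality of the constant}

An \emph{allocation rule} hands out at most $L$ Gaussian test vectors, one at a
time, and returns the range tensor. Its choice of the next slice may depend on
the vectors already drawn, on further randomness, and in any way on the slices
that have already received a vector. It may not depend on the other slices.

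\begin{theorem}\label{t_lower}
Let $q=0$, $n_3\ge3$, $K\ge1$ and $L\ge K+N$. Suppose that an allocation rule
satisfies $\E\normf{\mc A-\mc Q*\mc Q^{\rm T}*\mc A}^2\le\Lambda\,\OPT_K$ for
all $n_1,n_2$ and all $\mc A$, where $\Lambda<\infty$. Then
\[
\Lambda\ge1+\frac K{L-K-(N-1)} .
\]
If the allocation is fixed in advance, then also $L\ge(N-2)K$.
\end{theorem}
\begin{proof}See Appendix~\ref{a_tensor}.\end{proof}

By Theorem~\ref{t_main}, Algorithm~\ref{alg_score} attains this value of
$\Lambda$ with $N-1$ additional test vectors.

\section{Conclusion and Future Work}\label{s_concl}

Adaptive allocation lets the rt-SVD compete with the t-SVD~II, and with the best
allocation for the given tensor, at nearly its original number of matrix--vector
products. Several questions remain. Theorems~\ref{t_main} and~\ref{t_lower}
differ by one vector per slice. We have not optimized the exponent $1/6$ or the
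constant $C_0$, and Theorem~\ref{t_oracle} is informative only when $L/N$ is
large. That theorem concerns the projection error, like~\eqref{e_source}, and
does not cover the truncated output. Finally, we have not studied rounding
errors or the allocation of Krylov steps.

\appendix
\section{Randomized subspace iteration}\label{a_matrix}

This appendix concerns one matrix $\mat A$ of rank $\rho\ge1$, with compact SVD
$\mat U\boldsymbol\Sigma\mat V\ct$ and singular values $\sigma_j$. Put
$w_j=\sigma_j^{4q+2}$, $\mat D=\operatorname{diag}(w_j)$ and
$\mat G=\mat V\ct\mat W_\ell$. The rows $g_1,\dots,g_\rho$ of $\mat G$ are
independent Gaussian vectors, and
\[
\mat Y_\ell=\mat U\mat D^{1/2}\mat G,\qquad
\mat Y_\ell\ct\mat Y_\ell=\sum_jw_jg_j\ct g_j .
\]
For a positive semidefinite $\mat M$ and a nonzero row vector $g$, let
\[
y(\mat M,g)=\min\{\xi\ct\mat M\xi:\ g\xi=1\},\qquad\text{and put}\qquad
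y_j(\ell)=y\Big(\sum_{a\ne j}w_ag_a\ct g_a,\ g_j\Big).
\]
If $\mat M$ is invertible, then $y(\mat M,g)=1/(g\mat M^{-1}g\ct)$. If $\mat M$
is singular and $g$ is Gaussian, then $y(\mat M,g)=0$ almost surely. Clearly
$y_j(\ell)$ is nonincreasing in $\ell$.

Let $h_j(\ell)$ be the squared norm of the projection of the $j$th column of
$\mat U$ onto the range of $\mat Y_\ell$. It is the maximum over $\xi$ of
$w_j|g_j\xi|^2/\sum_aw_a|g_a\xi|^2$. Therefore
\begin{equation}\label{e_lev}
h_j(\ell)=\frac{w_j}{w_j+y_j(\ell)},\qquad
e(\ell)=\sum_j\sigma_j^2\,(1-h_j(\ell)).
\end{equation}
Isolating one row in this way is a standard device; see for example~\cite{dr}.

\begin{lemma}\label{l_score}
For $\mat M\succeq0$ of order $\ell$ and Gaussian $g$, we have
$\eta(\mat M)=\E\,y(\mat M,g)$. Moreover:
\begin{enumerate}
\item[(a)] $\eta(\mat M)\le\eta(\mat M')$ if $\mat M\preceq\mat M'$;
\item[(b)] $\eta(\mat M)\le\eta(\mat X\ct\mat M\mat X)$ if $\mat X$ has
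orthonormal columns;
\item[(c)] $(\ell-1)\,\eta(\mat M)\le\operatorname{tr}(\mat M)/\ell$ if $\ell\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For invertible $\mat M$, integrate
$\E\exp(-t\,g\mat M^{-1}g\ct)=1/\det(\mat I+t\mat M^{-1})$ over $t>0$. Part (a)
follows from the definition of $y$. For (b), restrict $\xi$ to the range of
$\mat X$ and note that $g\mat X$ is Gaussian. For (c), take $\xi=g\ct/\|g\|^2$.
The length and direction of $g$ are independent, and
$\E\|g\|^{-2}=1/(\ell-1)$.
\end{proof}

The rest of this appendix is needed only for Theorem~\ref{t_oracle}. The next
formula is due to Gao, Smith and Clark~\cite{gsc}, who derived it for wireless
receivers. We include a proof.

\begin{lemma}\label{l_law}
For $z>0$, let $X_z$ be a sum of independent Bernoulli variables with means
$w_a/(w_a+z)$, $a\ne j$. Then $\Prob\{y_j(\ell)>z\}=\Prob\{X_z\ge\ell\}$.
\end{lemma}
\begin{proof}
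Both sides vanish if $\ell\ge\rho$. Otherwise
$\mat M=\sum_{a\ne j}w_ag_a\ct g_a$ is almost surely invertible. Given $\mat M$,
the vector $u=g_j\mat M^{-1/2}$ has density
$\pi^{-\ell}\det(\mat M)\exp(-u\mat Mu\ct)$. The law of $\mat M$ is unitarily
invariant, so $1/y_j(\ell)=\|u\|^2$ has density
\[
\frac{t^{\ell-1}}{(\ell-1)!}\,\E\big[\det(\mat M)\exp(-tM_{11})\big]
=\frac{t^{\ell-1}}{\prod_a(1+tw_a)}\sum_{|I|=\ell}\Big(\prod_{a\in I}w_a\Big)
\sum_{a\in I}\frac1{1+tw_a},
\]
where all indices differ from $j$. To obtain the equality, observe that the
exponential changes the variance of $G_{a1}$ to $1/(1+tw_a)$ and contributes the
same quantity as a normalizing factor. Then apply the Cauchy--Binet formula.

The right side equals
$\sum_aw_a(1+tw_a)^{-2}\,\Prob\{X^{(a)}_{1/t}=\ell-1\}$, where $X^{(a)}$ omits
the $a$th summand. This is the derivative in $t$ of $\Prob\{X_{1/t}\ge\ell\}$.
Integrate from $0$ to $1/z$.
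\end{proof}

We compare $e(\ell)$ with the deterministic surrogate used in~\cite{dllm,agh}.
For real $0<m<\rho$ let $z(m)>0$ solve $\sum_jw_j/(w_j+z)=m$, and let $z(m)=0$
for $m\ge\rho$. Put
\[
\bar h_j(m)=\frac{w_j}{w_j+z(m)},\qquad F(m)=\sum_j\sigma_j^2\,(1-\bar h_j(m)).
\]

\begin{lemma}\label{l_surrogate}
The function $F$ is nonincreasing and convex, and $m\,z(m)$ is nonincreasing.
For $0<m<\rho$ and $u\ge1$,
\[
\Prob\{y_j(\ell)>u\,z(m)\}\le u^{m-\ell},\qquad
\Prob\{y_j(\ell)\le z(m)/u\}\le u^{\ell-m}.
\]
\end{lemma}
\begin{proof}
On $(0,\rho)$, $-F'(m)$ is the mean of the $\sigma_j^2$ with weights
proportional to $w_j/(w_j+z(m))^2$. When $z$ decreases to $z'$, these weights
are multiplied by $(w_j+z)^2/(w_j+z')^2$, which is a decreasing function of
$\sigma_j$. Hence the mean does not increase. Since $F$ is continuous and
vanishes on $[\rho,\infty)$, it is convex. Next,
$m\,z(m)=\sum_jw_jz/(w_j+z)$ increases with $z$, and $z$ decreases with $m$.

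Write $z=z(m)$ and $\bar h_a=\bar h_a(m)$. The weighted inequality of arithmetic
and geometric means gives
\[
\E\,u^{X_{uz}}=\prod_{a\ne j}\frac1{1-\bar h_a+\bar h_a/u}\le u^m,\qquad
\E\,u^{-X_{z/u}}=\prod_{a\ne j}\frac1{1-\bar h_a+u\bar h_a}\le u^{-(m-1)} .
\]
Apply Markov's inequality to the events $X_{uz}\ge\ell$ and
$X_{z/u}\le\ell-1$, and use Lemma~\ref{l_law}.
\end{proof}

The next lemma limits the chance that new test vectors bring almost no progress.

\begin{lemma}\label{l_progress}
If $1\le\ell<\rho$ and $\ell'\ge\ell+2$, then
$\big\|(1-y_j(\ell')/y_j(\ell))^{-1}\big\|_{7/4}\le C\ell'^2$.
\end{lemma}
\begin{proof}
If $\ell'\ge\rho$, then $y_j(\ell')=0$. Otherwise let
$\mat M=\sum_{a\ne j}w_ag_a\ct g_a$ and $g=g_j$, both formed with $\ell'$
columns. Put $\mat B=\mat M^{-1}$ and $v=\mat B^{1/2}g\ct$. Then
$1/y_j(\ell')=\|v\|^2$, while $1/y_j(\ell)$ is the squared norm of the
projection of $v$ onto $\mat M^{1/2}(\C^\ell\oplus0)$. The orthogonal complement
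of this space is $\mat B^{1/2}(0\oplus\C^{\ell'-\ell})$. Thus
$1-y_j(\ell')/y_j(\ell)$ is the squared cosine of the angle between $v$ and that
complement.

The joint law of $(\mat M,g)$ is unitarily invariant. We may therefore replace
$0\oplus\C^{\ell'-\ell}$ by the range of an independent Gaussian matrix. Let
$\mat Z$ consist of two of its columns. Let $x=\mat Bg\ct/\|\mat Bg\ct\|$, and
let $\gamma$ be the coordinate of $g$ along a top eigenvector of $\mat B$. We
have $\|v\|^2\le\|g\|\,\|\mat Bg\ct\|$ and
$\|\mat Bg\ct\|\ge\|\mat B\|\,|\gamma|$. So the squared cosine is at least
\[
\frac{\|\mat Z\ct\mat Bg\ct\|^2}{\|\mat B\|\normf{\mat Z}^2\|v\|^2}\ge
\frac{\|\mat Z\ct x\|^2}{\normf{\mat Z}^2}\cdot\frac{|\gamma|}{\|g\|}.
\]
The two factors on the right are independent. The first has law
$\mathrm{Beta}(2,2\ell'-2)$, and the square of the second has law
$\mathrm{Beta}(1,\ell'-1)$. Their reciprocals have $L^{7/4}$ norms at most
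$C\ell'$ and $C\sqrt{\ell'}$.
\end{proof}

Now take the grid~\eqref{e_grid}, with $\eps$ below a sufficiently small
absolute constant. Write $\ell^\pm=(1\pm\eps^2)\ell$ and
$b_t=\ell_t-\ell_{t-1}$. Then
\begin{equation}\label{e_lengths}
\eps\ell_{t-1}\le b_t\le2\eps\ell_{t-1},\qquad
\ell_t^--\ell_{t-1}^+\ge(1-3\eps)b_t .
\end{equation}
Define
\[
r_t=\frac{e(\ell_{t-1})-e(\ell_t)}{b_t},\qquad
\bar r_t=\frac{F(\ell_{t-1}^+)-F(\ell_t^-)}{\ell_t^--\ell_{t-1}^+},\qquad
\beta_t=(1-4\eps)\bar r_t .
\]
By the convexity of $F$, the sequence $\beta_t$ is nonincreasing, and
\begin{equation}\label{e_slope}
F(\ell_t^-)-F(m)\le\bar r_t\,(m-\ell_t^-)\qquad\text{for }m\ge\ell_t^- .
\end{equation}

\begin{lemma}\label{l_rates}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] For $\ell\ge\ell_0$, we have $F(\ell^+)\le\E\,e(\ell)\le F(\ell^-)$.
\item[(b)] With probability at least $1-\eps$, we have $r_t\ge\beta_t$ for all
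$t\ge1$.
\item[(c)] If $0\le\nu<\beta_t$ and $\ell\ge\ell_t$, then
\[
\sum_{s=1}^t\E\big[(e(\ell_s)-e(\ell))\,\mathbf 1\{r_s\le\nu\}\big]\le\eps\nu\ell .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $\ell\ge\ell_0$ let $U=y_j(\ell)/z(\ell^-)$ and $V=z(\ell^+)/y_j(\ell)$,
with $0/0=0$. Put $\alpha=\eps^2\ell/2\ge\eps^{-3}/2$. Since $m\,z(m)$ is
nonincreasing,
\[
z(\ell^-)\ge(1+\eps^2/3)\,z(\ell-\alpha),\qquad
z(\ell+\alpha)\ge(1+\eps^2/3)\,z(\ell^+).
\]
By Lemma~\ref{l_surrogate}, each of $U,V$ exceeds $u$ with probability at most
$((1+\eps^2/3)u)^{-\alpha}$. (If $\ell-\alpha\ge\rho$ then $U=0$, and if
$\ell+\alpha\ge\rho$ then $V=0$.) Hence, for $R\in\{U,V\}$,
\begin{equation}\label{e_UV}
\E R\le1,\qquad\Prob\{R>1\}\le\exp(-\eps^4\ell/8),\qquad\|R\vee1\|_{21}\le2 .
\end{equation}
From~\eqref{e_lev} we also have
\begin{equation}\label{e_compare}
\frac{\bar h_j(\ell^-)}{U\vee1}\le h_j(\ell)\le(V\vee1)\,\bar h_j(\ell^+),\qquad
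\frac{1-\bar h_j(\ell^+)}{V\vee1}\le1-h_j(\ell)\le(U\vee1)(1-\bar h_j(\ell^-)).
\end{equation}
We shall use the identity
\begin{equation}\label{e_incr}
\frac w{w+y'}-\frac w{w+y}=\frac w{w+y'}\cdot\frac y{w+y}\cdot\Big(1-\frac{y'}y\Big).
\end{equation}

\emph{Part (a).} The quantity $1-h_j$ is increasing and concave in $y_j$, and
$h_j$ is increasing and concave in $1/y_j$. Jensen's inequality
and~\eqref{e_UV} give $\bar h_j(\ell^-)\le\E\,h_j(\ell)\le\bar h_j(\ell^+)$. Now
sum over $j$ with weights $\sigma_j^2$.

\emph{Part (b).} Fix $s$ with $\bar r_s>0$. Put
\[
\Delta_j=h_j(\ell_s)-h_j(\ell_{s-1}),\qquad
d_j=\bar h_j(\ell_s^-)-\bar h_j(\ell_{s-1}^+),\qquad
\delta_s=2\eps^{-1}\exp(-\eps^4\ell_{s-1}/8).
\]
By~\eqref{e_UV} and~\eqref{e_compare}, $\Prob\{\Delta_j<d_j\}\le\eps\delta_s$.
By Markov's inequality, the indices with $\Delta_j<d_j$ carry more than a
fraction $\eps$ of $\sum_j\sigma_j^2d_j$ with probability at most $\delta_s$.
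Since every $\Delta_j\ge0$, \eqref{e_lengths} yields
\begin{equation}\label{e_rare}
\Prob\{r_s<\beta_s\}\le\delta_s .
\end{equation}
The $\ell_{s-1}$ are distinct integers and $\eps^4\ell_0\ge1/\eps$. Therefore
$\sum_s\delta_s$ and $\sum_s\ell_s^2\delta_s^{1/12}$ both tend to zero faster
than any power of $\eps$. This proves (b).

\emph{Part (c).} Fix $s\le t$. Then $\bar r_s>0$, and so $\ell_{s-1}<\rho$. We
first bound a negative moment of $r_s$. Factor $\Delta_j$ as in~\eqref{e_incr}.
Bound the first two factors from below by~\eqref{e_compare}, and treat the third
by Lemma~\ref{l_progress}. H\"older's inequality with
$\frac23=\frac1{21}+\frac1{21}+\frac47$ gives
\[
\|1/\Delta_j\|_{3/2}\le\frac{C\ell_s^2}{\bar h_j(\ell_s^-)(1-\bar h_j(\ell_{s-1}^+))}
\le\frac{C\ell_s^2}{d_j}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{\sum_j\sigma_j^2\Delta_j}\le
\frac{\sum_j\sigma_j^2d_j^2/\Delta_j}{(\sum_j\sigma_j^2d_j)^2}.
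\]
Consequently $\|1/r_s\|_{3/2}\le C\ell_s^2/\bar r_s$, and
\begin{equation}\label{e_small}
\Prob\{r_s\le\nu\}^{2/3}\le C\ell_s^2\,\nu/\bar r_s .
\end{equation}

We next bound the remaining gain. By~\eqref{e_incr},
$h_j(\ell)-h_j(\ell_s)\le h_j(\ell)(1-h_j(\ell_s))$. Using~\eqref{e_UV}
and~\eqref{e_compare},
\[
\|h_j(\ell)-h_j(\ell_s)\|_4\le4\,\bar h_j(2\ell)(1-\bar h_j(\ell_s^-))
\le8\,(\bar h_j(2\ell)-\bar h_j(\ell_s^-)).
\]
The last step uses~\eqref{e_incr} and $z(2\ell)\le z(\ell_s^-)/2$. Summing over
$j$ and using~\eqref{e_slope}, we get
$\|e(\ell_s)-e(\ell)\|_4\le16\,\ell\bar r_s$.

Finally, apply H\"older's inequality and write $\frac34=\frac23+\frac1{12}$.
Since $\nu<\beta_s$, we may use both~\eqref{e_small} and~\eqref{e_rare}:
\[
\E\big[(e(\ell_s)-e(\ell))\,\mathbf 1\{r_s\le\nu\}\big]
\le16\,\ell\bar r_s\,\Prob\{r_s\le\nu\}^{3/4}
\le C\nu\ell\cdot\ell_s^2\delta_s^{1/12}.
\]
Summing over $s$ proves (c).
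\end{proof}

Lemma~\ref{l_rates} holds trivially for $\mat A=0$, with $F=0$.

\section{Proofs of Sections~\ref{s_main} and~\ref{s_sharp}}\label{a_tensor}

We use the notation of Appendix~\ref{a_matrix} in every slice. A \emph{row}
$(i,j)$ is the $j$th Gaussian row of slice $i$, regarded as an infinite
sequence. Its weight is $w_{i,j}$.

We begin with the structure of Algorithm~\ref{alg_score}. Order the pairs
$(i,\ell)$, $\ell\ge1$, by decreasing score $\eta_{i,\ell}$, breaking ties first
by $i$ and then by $\ell$. By Lemma~\ref{l_score}(b), the scores of a slice are
nonincreasing in $\ell$. So the algorithm gives slice $i$ one vector, plus one
for each of its pairs among the first $L-N$. Let $\hat z$ be the score of pair
number $L-N+1$. This is the largest current score at termination. Two facts
follow from the ordering.
\begin{enumerate}
\item[(S1)] The position of $(i,\ell)$ is determined by $\eta_{i,\ell}$ and the
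scores of the other slices. Lowering the scores of slice $i$ cannot increase the
number of vectors it receives.
\item[(S2)] If $m_i\ge1$ and $\sum_im_i=L$, then
$\hat z\le\max_i\eta_{i,m_i}$. Indeed, at most $\sum_i(m_i-1)=L-N$ pairs have a
score above this maximum.
\end{enumerate}

\begin{lemma}\label{l_level}
Mark any $K'\ge0$ rows, and let $\Theta$ be the total weight of the unmarked
rows. If $L-K'\ge2N$, then
\[
\E\,\hat z\le\frac\Theta{L-K'-2N+1}.
\]
\end{lemma}
\begin{proof}
Suppose slice $i$ has $k_i$ marked rows and unmarked weight $\Theta_i$.
Condition on all marked rows. In slice $i$, choose orthonormal vectors
$\xi_1,\xi_2,\dots$, depending only on the marked rows, such that $\xi_p$ is
supported on the first $k_i+p$ coordinates and is annihilated by the marked
rows. This is possible because $\xi_p$ is subject to $k_i+p-1$ linear
conditions.

The vectors $v_{i,p}=\mat D^{1/2}\mat G\xi_p$, $p\ge1$, are then independent and
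identically distributed, with $\E\|v_{i,p}\|^2=\Theta_i$. Let $\eta^\circ_{i,p}$
be the value of $\eta$ at the Gram matrix of the first $p$ of them, and put
$\theta_i(p)=p^{-1}\sum_{a\le p}\|v_{i,a}\|^2$. Lemma~\ref{l_score} gives
\[
\eta_{i,k_i+p}\le\eta^\circ_{i,p}\quad(p\ge1),\qquad
(p-1)\,\eta^\circ_{i,p}\le\theta_i(p)\quad(p\ge2).
\]

Run the allocation with the scores $\eta^\circ$ and the budget $L-K'$, and let
$z^\circ$ be the largest score at termination. Adding $k_i$ vectors to slice $i$
and applying (S2) shows that $\hat z\le z^\circ$.

The number $z^\circ$ is the score of pair number $M=L-K'-N+1$ in the new
ordering. It is finite, since $M>N$. Let $p_i$ count the pairs of slice $i$
among the first $M$. If $p_i\ge2$, then $z^\circ\le\eta^\circ_{i,p_i}$. In all
cases, therefore, $(p_i-1)z^\circ\le\theta_i(p_i\vee1)$. Summing over $i$ gives
\begin{equation}\label{e_level}
(M-N)\,z^\circ\le\sum_i\theta_i(p_i\vee1).
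\end{equation}

It remains to show that the random index introduces no bias. This is optional
stopping for the reverse martingale of sample means. Explicitly,
\[
\theta_i(p_i\vee1)=\theta_i(1)+\sum_{p=2}^M\mathbf 1\{p_i\ge p\}
\big(\theta_i(p)-\theta_i(p-1)\big).
\]
By (S1), the event $\{p_i\ge p\}$ depends only on $\eta^\circ_{i,p}$ and the
other slices. It is therefore invariant under permutations of
$v_{i,1},\dots,v_{i,p}$. Averaging over these permutations turns $\theta_i(p-1)$
into $\theta_i(p)$, so every term of the sum has mean zero. Hence
$\E\,\theta_i(p_i\vee1)=\Theta_i$, and~\eqref{e_level} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
Let $\mc H$ be the set of rows belonging to the $K$ largest pooled singular
values, and let $\Theta=\sum_{a>K}\sigma_a^{4q+2}$. Let $m_i$ be the number of
vectors that slice $i$ receives.

Fix $(i,j)\in\mc H$. Run the algorithm again on the same Gaussian rows, but with
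row $(i,j)$ deleted, and denote the quantities of this run by primes. By
Lemma~\ref{l_score}(a), deletion can only lower the scores of slice $i$. Hence
$m_i'\le m_i$ by (S1), and~\eqref{e_lev} gives
\[
1-h_{i,j}(m_i)\le y_{i,j}(m_i')/w_{i,j}.
\]
The second run is independent of row $(i,j)$. By Lemma~\ref{l_score}, the
expectation of $y_{i,j}(m_i')$ over that row alone is
$\eta'_{i,m_i'}\le\hat z'$. Apply Lemma~\ref{l_level} to the second run, marking
the other $K-1$ rows of $\mc H$. Since $L-(K-1)-2N+1=P$, we obtain
\begin{equation}\label{e_direction}
\E\,[1-h_{i,j}(m_i)]\le\frac\Theta{P\,w_{i,j}} .
\end{equation}

The last step is a standard truncation argument; compare~\cite{gu}. Let
$\mat A=\operatorname{diag}(\mat A_1,\dots,\mat A_N)$, let $[\mat A]_K$ be its
truncation to $\mc H$, and let $\boldsymbol\Pi$ be the block diagonal projector
defined by $\mc Q$. For every $\mat X=\boldsymbol\Pi\mat X$,
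\[
\normf{\mat A-\mat X}^2=\normf{\mat A-\boldsymbol\Pi\mat A}^2
+\normf{\boldsymbol\Pi\mat A-\mat X}^2 .
\]
This gives the first inequality of the theorem. It also shows that $\mc B_K$ is
at least as accurate as $\mat X=\boldsymbol\Pi[\mat A]_K$. The row spaces of
$[\mat A]_K$ and $\mat A-[\mat A]_K$ are orthogonal, so
\[
\normf{\mc A-\mc B_K}^2\le\OPT_K+\normf{(\mat I-\boldsymbol\Pi)[\mat A]_K}^2
\le\OPT_K+\sum_{(i,j)\in\mc H}\sigma_{i,j}^2\,(1-h_{i,j}(m_i)).
\]
Taking expectations and using~\eqref{e_direction} gives the second inequality.
The third follows from $\sigma_a\ge\sigma_K$ for $a\le K$ and
$\Theta\le\sigma_{K+1}^{4q}\OPT_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_oracle}]
Take $C_0$ large enough that Lemma~\ref{l_rates} applies whenever $C_0\eps<1$.
Put $L'=(1-2\eps)L$. The initial step uses $N\ell_1\le3\eps L<L'$ vectors, so
the loop runs at least once. By~\eqref{e_lengths}, each extension multiplies the
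total by at most $1+2\eps$. The final total therefore lies between $L'$ and $L$.

Let $\hat\mu$ be the priority chosen in the last extension. Fix a slice $i$ and
a stage $t^*\ge1$. We drop the index $i$ and write $T$ for the final stage of
this slice. The main step is to prove
\begin{equation}\label{e_lagrange}
\E\big[e(\ell_T)-e(\ell_{t^*})\big]\le
\E\big[\hat\mu\,\big((1+C\eps)\ell_{t^*}-\ell_{T-1}\big)\big].
\end{equation}

\emph{The influence of the other slices.} For $\mu\ge0$, let $n(\mu)$ be the
number of vectors the other slices would hold if each were extended until its
priority is at most $\mu$. Define
\[
\mu_t=\inf\{\mu\ge0:\ n(\mu)+\ell_t<L'\},\qquad\inf\emptyset=\infty .
\]
The sequence $\mu_t$ is nondecreasing and independent of the test vectors of
slice $i$. We need three facts.
\begin{enumerate}
\item[(R1)] We have $r_t\ge\hat\mu$ for $t<T$. This holds because the chosen
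priorities are nonincreasing over time.
\item[(R2)] We have $\tilde r_T\le\mu_T$. Otherwise some $\mu<\tilde r_T$ has
$n(\mu)+\ell_T<L'$. Every extension was made at a priority of at least
$\tilde r_T$, so the final total would be at most $n(\mu)+\ell_T<L'$, which is
impossible.
\item[(R3)] We have $\hat\mu\ge\min\{\tilde r_t,\mu_t\}$ for every $t$. To see
this, suppose $\hat\mu<\tilde r_t$. Just before the last extension, all
priorities are at most $\hat\mu$. At that moment slice $i$ holds more than
$\ell_t$ vectors and the others hold at least $n(\hat\mu)$. The total is below
$L'$, so $\mu_t\le\hat\mu$.
\end{enumerate}

Condition on the other slices, and write $\E'$ for the conditional expectation.
Let $t_0$ be the least $t\in\{1,\dots,t^*-1\}$ with $\beta_t\le\mu_t$, and let
$t_0=t^*$ if there is none. On the event of Lemma~\ref{l_rates}(b),
$\tilde r_t\ge\beta_t$ for all $t$. Thus (R3) implies
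\begin{equation}\label{e_price}
\E'\hat\mu\ge(1-\eps)\min\{\beta_t,\mu_t\}\qquad\text{for every }t .
\end{equation}

\emph{Comparing stage $T$ with stage $t_0$.} If $t_0>1$, put
$\nu=\mu_{t_0-1}$, so that $\nu<\beta_{t_0-1}$. We claim that
\begin{equation}\label{e_path}
e(\ell_T)-e(\ell_{t_0})\le\hat\mu\,(\ell_{t_0}-\ell_{T-1})
+\sum_{s=1}^{t_0-1}(e(\ell_s)-e(\ell_{t_0}))\,\mathbf 1\{r_s\le\nu\}.
\end{equation}
For $T\ge t_0$ this follows from (R1) and the monotonicity of $e$. For $T<t_0$
the first term on the right is nonnegative. By (R2), some $s\le T$ has
$r_s\le\mu_T\le\nu$, and the corresponding summand is at least the left side.

By Lemma~\ref{l_rates}(c), the sum in~\eqref{e_path} has conditional mean at
most $\eps\nu\ell_{t_0}$. By~\eqref{e_price} with $t=t_0-1$, we have
$\nu\le2\,\E'\hat\mu$. The sum is empty if $t_0=1$. In either case,
\begin{equation}\label{e_first}
\E'[e(\ell_T)-e(\ell_{t_0})]\le
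\E'\big[\hat\mu\,\big((1+2\eps)\ell_{t_0}-\ell_{T-1}\big)\big].
\end{equation}

\emph{Comparing stage $t_0$ with stage $t^*$.} If $t_0=t^*$,
then~\eqref{e_first} is already the conditional form of~\eqref{e_lagrange}.
Otherwise $\beta_{t_0}\le\mu_{t_0}$, and~\eqref{e_price} gives
$\bar r_{t_0}\le(1+C\eps)\,\E'\hat\mu$. By Lemma~\ref{l_rates}(a)
and~\eqref{e_slope},
\[
\E'[e(\ell_{t_0})-e(\ell_{t^*})]\le F(\ell_{t_0}^-)-F(\ell_{t^*}^+)
\le\bar r_{t_0}(\ell_{t^*}^+-\ell_{t_0}^-)
\le(\ell_{t^*}-\ell_{t_0}+C\eps\ell_{t^*})\,\E'\hat\mu .
\]
Add this to~\eqref{e_first} and remove the conditioning. This
proves~\eqref{e_lagrange}.

\emph{Summing over the slices.} Let $\sum_im_i\le(1-C_0\eps)L$, and let $t_i^*$
be the least $t\ge1$ with $\ell_t\ge m_i$. Then
$e_i(\ell_{t_i^*})\le e_i(m_i)$ and $\ell_{t_i^*}\le(1+2\eps)m_i+\ell_1$. For
$C_0$ large enough, every outcome satisfies
\[
(1+C\eps)\sum_i\ell_{t_i^*}\le(1-4\eps)L\le(1-2\eps)\sum_i\ell_{T_i}
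\le\sum_i\ell_{T_i-1}.
\]
The multiplier $\hat\mu\ge0$ is common to all slices. So the right sides
of~\eqref{e_lagrange} have a nonpositive sum, and
$\sum_i\E\,e_i(\ell_{T_i})\le\sum_i\E\,e_i(m_i)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_slices}]
Apply Theorem~\ref{t_oracle} with $m_i=k_i+p_i$. If $k_i=0$, use
$e_i(m_i)\le\normf{\mat A_i}^2$. If $k_i\ge1$, apply the proof of
Theorem~\ref{t_main} to the single complex matrix $\mat A_i$, with $N=1$,
$K=k_i$ and $P=p_i$. It bounds $\E\,e_i(m_i)$ by the $i$th term of the stated
sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_lower}]
Take a tensor in which only one complex slice is nonzero. We first show that
every zero slice receives a vector almost surely. Suppose instead that slice $i$
receives none with probability $\delta>0$. Replace $\mat A_i$ by a real rank-one
matrix of norm $s$. The rule behaves identically until it selects slice $i$, so
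it still misses this slice with probability $\delta$. Its expected squared error
is at least $\delta s^2$, while $\OPT_K$ stays bounded as $s\to\infty$. This
contradicts $\Lambda<\infty$.

The nonzero slice therefore receives at most $\ell=L-N+1>K$ vectors, and the
error is at least its $e(\ell)$. By~\cite[Theorem 3.3]{ew}, for $n\ge\ell$ the
supremum of $\E\,e(\ell)/\sum_{j>K}\sigma_j^2$ over invertible complex
$n\times n$ matrices is at least
\[
\frac{n-\ell}{n-K}\Big(1+\frac K{\ell-K}\Big).
\]
Letting $n\to\infty$ proves the first claim.

A fixed allocation must recover exactly every tensor that has one complex slice
of rank $K$ and is zero elsewhere. It therefore gives at least $K$ vectors to
each complex slice, and there are at least $N-2$ of these.
\end{proof}

\end{document}
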